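\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Optimal Binary Storage Schemes over Networks\\ without a Rooted $K_4$ Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the network topologies on which a binary storage scheme can always give every user its minimum reconstructing bandwidth. A topology is a graph together with the set of nodes that may store data. The link costs, the nonnegative storage capacities and the data size are arbitrary, and users may be attached at nodes or along links. We prove that optimal binary schemes exist for all of these parameters if and only if the graph has no $K_4$ minor rooted at the storage nodes. In that case, for each choice of parameters, one integer generator matrix is optimal over every alphabet. This covers unidirectional and bidirectional rings, all series-parallel networks, and all planar networks whose storage nodes lie on one face. For these classes a binary scheme can be computed in time polynomial in the numbers of nodes and stored symbols. Thus treewidth two never requires more than two alphabet symbols. In contrast, we give networks of treewidth three with $n$ stored symbols on which every optimal scheme, linear or not, needs an alphabet of size at least $n-1$.
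\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} storage over a network must take into account how far the data has to travel. If the original data has $M$ symbols, a user can do no better than to download the $M$ stored symbols nearest to it. An MDS code lets all users do this, but its alphabet grows with the size of the system. Lu, Guang and Fu \cite{LGF} showed that this growth is unnecessary on a unidirectional ring. Using Euclidean division, they constructed optimal reconstructing distributed storage schemes (ORDSSes) over $\mathbb{F}_2$ for all parameters, and they asked about bidirectional rings. Their result raises a more general question: \emph{on which topologies is the binary alphabet always enough?}

Several special cases are known. Codes in which any $M$ cyclically consecutive positions determine the data were constructed over every field by Hollmann and Tolhuizen \cite{HT}. Storage on trees was studied by Jiang and Bruck \cite{JB}. Acharya, Kumar and Cadambe \cite{AKC} observed that decoding from the nearest nodes also minimizes the worst-case latency of each user. They gave binary schemes when an associated graph is $(M+1)$-colorable. Pathegama and Cadambe \cite{PC}, whose objective is average latency, gave optimal uncoded placements on weighted trees, on certain cycles and on unit-weight graphs of large minimum degree. For arbitrary families of decoding sets, Gonen \textit{et al.} \cite{GHLS} related the alphabet size to hypergraph coloring.

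In this paper, we answer the question for arbitrary link costs, capacities and user positions. The only obstruction is a $K_4$ minor rooted at the storage nodes (Theorem~\ref{thm-main}). When it is absent, there is an integer matrix in which the $M$ columns nearest to any user have determinant $\pm1$. We also show that the situation changes completely at treewidth three, where an optimal scheme can be forced to be an MDS code (Theorem~\ref{thm-tw3}).

The construction does not choose the stored symbols one at a time. For suitable sets $Q$ of stored symbols, it builds an abstract space that represents the data still unknown after $Q$ has been read. These spaces are glued together, from large sets $Q$ down to the empty set. Excluding $K_4$ ensures that each new space has to agree with at most two earlier ones, and that these two already agree with each other.

Some ingredients come from earlier work. Contracting the Voronoi cells of a network is a standard device in coloring problems; see, e.g., \cite{ABMW}. Flags of subspaces that change by adjacent transpositions are used in a similar way in \cite{CZ}. The graph-theoretic step uses a lemma of Fabila-Monroy and Wood \cite{FW}, who characterized rooted $K_4$ minors for four roots, and the two paths theorem \cite{KTW}. For related structure with many roots, see \cite{GNK}. In the special case of a planar network with storage nodes on one face, the nearest sets are weakly separated, and the existence of our matrix could also be deduced from the cluster structure of the Grassmannian \cite{OPS,Scott}. That argument needs a cyclic order, which general series-parallel networks do not provide. Our proof does not use it.

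The rest of the paper is arranged as follows. Section~\ref{sec-ex} gives a motivating example. Section~\ref{sec-model} presents the model, states the main results and proves the lower bounds. Section~\ref{sec-cons} constructs the schemes, and Section~\ref{sec-conc} concludes.

\section{A Motivating Example}\label{sec-ex}

Consider the network $K_{2,3}$, in which each of the nodes $s,t$ is linked to each of the nodes $a,b,c$. All links have the same length, every node stores one bit, and the data is $[x_1,x_2,x_3]$. Users may be attached at any point of any link. If ties are broken in the order $a,b,c$, the three nodes nearest to a user form one of the sets
\[
sta,\quad stb,\quad stc,\quad sab,\quad sac,\quad tab,\quad tac .
\]
Store $x_1,x_2,x_3$ at $s,t,a$, respectively, and store $x_1+x_2+x_3$ at both $b$ and $c$. Each of the seven sets then determines the data, so this binary scheme is optimal for all users.

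Now consider $K_4$ with equal link lengths, one bit per node and two data bits. A user at the midpoint of a link should decode from the two ends of that link. Hence any two stored bits should determine the data. This asks for a binary code of length four with four words and minimum distance three, which does not exist. We will see that every failure of the binary alphabet comes from a topology containing this example as a rooted minor.

\section{Basic Model and Main Results}\label{sec-model}

\subsection{Basic Model}

A \emph{topology} is a pair $(G,T)$, where $G$ is a finite connected simple graph and $T$ is a nonempty set of its nodes, called storage nodes. A \emph{network over} $(G,T)$ consists of:
\begin{itemize}
\item a subdivision of $G$, possibly $G$ itself, whose inserted nodes are access points without storage;
\item a cost $c(w,w')>0$ for sending one symbol from $w$ to $w'$, for each link and each direction;
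\item an integer capacity $\alpha_v\ge0$ for each $v\in T$;
\item a data size $M$ with $1\le M\le N$, where $N=\sum_{v\in T}\alpha_v$.
\end{itemize}
A one-way link is modeled by a sufficiently large cost in the reverse direction. There is a user at every node. We say that $v\in T$ \emph{hosts} $\alpha_v$ \emph{slots}, and we write $P$ for the set of all $N$ slots. Let $d(w,u)$ be the least cost of a path from $w$ to $u$. For a slot $p$, let $d(p,u)$ be this cost from the host of $p$.

A \emph{storage scheme} over an alphabet $\Sigma$ of size $q\ge2$ is any map $\Sigma^M\to\Sigma^P$. A user reconstructs the data by a fixed sequence of transmissions. Each transmission sends one symbol over a link, and this symbol is a function of what the sender stores and has received. The \emph{reconstructing bandwidth} is the total cost of the transmissions.

The following cut-set bound extends the one in \cite{LGF}.

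\begin{lemma}\label{lem-cut}
The reconstructing bandwidth of a user $u$ is at least $B(u)$, the sum of the $M$ smallest numbers $d(p,u)$, $p\in P$. The value $B(u)$ is attainable if some set of $M$ nearest slots determines the data. If the set of $M$ nearest slots is unique, this condition is also necessary.
\end{lemma}

\begin{IEEEproof}
For $r\ge0$, let $W_r=\{w:d(w,u)\le r\}$. Let $A(r)$ be the number of slots hosted in $W_r$, and let $\beta(r)$ be the number of symbols sent into $W_r$ from outside. These $A(r)+\beta(r)$ symbols determine the data, so $\beta(r)\ge M-A(r)$. A transmission from $w$ to $w'$ is counted in $\beta(r)$ only if $d(w',u)\le r<d(w,u)$. This interval has length at most $c(w,w')$. Therefore the bandwidth is at least
\[
\int_0^\infty\beta(r)\,dr\ \ge\ \int_0^\infty\max\{M-A(r),0\}\,dr\ =\ B(u).
\]
Sending the symbols of $M$ nearest slots along cheapest paths costs exactly $B(u)$. If this set of slots is unique, then $A(r)=M$ on an interval of positive length. Equality forces $\beta(r)=0$ for some $r$ in that interval, so these slots determine the data.
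\end{IEEEproof}

Following \cite{LGF}, we call a scheme an \emph{ORDSS} if every user $u$ can attain $B(u)$. On the unidirectional ring with unit costs and equal capacities $\alpha$, we have $M+B(u)=kM-(k-1)k\alpha/2$, where $k=\lceil M/\alpha\rceil$. This is the bound of \cite{LGF}, which also counts the $M$ symbols handed from the node to its user.

\subsection{Main Results and Bounds on the Alphabet Size}

\begin{defn}
A \emph{$K_4$ minor} of a graph consists of four disjoint connected sets of vertices, called branch sets, any two of which are joined by an edge. It is \emph{$T$-rooted} if every branch set contains a vertex of $T$.
\end{defn}

\begin{thm}\label{thm-main}
For a topology $(G,T)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ has no $T$-rooted $K_4$ minor.
\item[(b)] For every network over $(G,T)$ there is an $M\times N$ integer matrix $\Gamma$, with columns indexed by the slots, such that every user has a set of $M$ nearest slots whose columns have determinant $\pm1$.
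\item[(c)] Every network over $(G,T)$ has an ORDSS over every alphabet of size $q\ge2$.
\item[(d)] Every network over $(G,T)$ has a binary ORDSS, not necessarily linear.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
The main implication, (a)$\Rightarrow$(b), is proved in Section~\ref{sec-cons}. For (b)$\Rightarrow$(c), identify the alphabet with $\Z/q\Z$, store $X\Gamma$ for the data vector $X$, and apply Lemma~\ref{lem-cut}. The implication (c)$\Rightarrow$(d) is trivial.

For (d)$\Rightarrow$(a), suppose that $G$ has a $T$-rooted $K_4$ minor, and choose a storage node $t_i$ in the $i$th branch set. Give $t_1,\dots,t_4$ capacity one and all other nodes capacity zero, and let $M=2$. For each $i<j$, subdivide one link between the $i$th and $j$th branch sets by a node $u_{ij}$, and give both halves cost $1$. Give the links inside branch sets cost $1/|V(G)|$, and all other links cost $3$. These costs apply in both directions.

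The nodes $t_i,t_j$ are at distance less than $2$ from $u_{ij}$, while the other two chosen nodes are at distance at least $3$. By Lemma~\ref{lem-cut}, any two stored symbols of an ORDSS determine the data. A binary ORDSS would thus give four words of length four at mutual distance at least three. This contradicts the Hamming bound, since $4\cdot5>2^4$.
\end{IEEEproof}

We call a graph \emph{series-parallel} if it has no $K_4$ minor, or equivalently if its treewidth is at most two. Trees, rings and outerplanar graphs are examples.

\begin{cor}\label{cor}
If $G$ is series-parallel, or if $G$ is drawn in the plane with $T$ on one face, then every network over $(G,T)$ has a linear ORDSS over $\mathbb{F}_2$.
\end{cor}

\begin{IEEEproof}
Condition (a) is immediate in the first case. In the second case, add a vertex inside the face and join it to $T$. A $T$-rooted $K_4$ minor would then give a $K_5$ minor in a planar graph. In both cases, reduce the matrix in (b) modulo $2$.
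\end{IEEEproof}

Every network has an ORDSS over $\mathbb{F}_q$ when $q\ge N-1$, given by an extended Reed--Solomon code. The next theorem shows that an alphabet of this size can be necessary at treewidth three.

\begin{thm}\label{thm-tw3}
For every $n\ge4$ there is a network of treewidth three, with symmetric costs, $n$ storage nodes of capacity one and $M=n-2$, on which every ORDSS has alphabet size $q\ge n-1$.
\end{thm}

\begin{IEEEproof}
Take a path $z_2,z_3,\dots,z_{2n}$ with unit costs. The storage nodes are $v_i=z_{2i}$, $1\le i\le n$. Add two nodes $s$ and $t$, linked to each $v_i$ at costs $2n+i$ and $3n+1-i$, respectively. For $1\le a<b\le n$, add a node $u_{ab}$, linked to $s$, $t$ and $z_{a+b}$ at the respective costs
\[
18n-a,\qquad 17n-1+b,\qquad 20n-(b-a).
\]
The bags $\{s,t,z_j,z_{j+1}\}$ and $\{s,t,z_{a+b},u_{ab}\}$ form a tree decomposition of width three. The treewidth is not smaller, since $s$ and the path contain a $K_4$ minor.

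Every link at a node $u_{ab}$ costs at least $17n$, and passing through $s$ or $t$ costs more than $4n$. It follows that $d(v_i,z_j)=|2i-j|$, $d(v_i,s)=2n+i$ and $d(v_i,t)=3n+1-i$. Hence
\[
d(v_i,u_{ab})=20n+\min\{\,i-a,\ b-i,\ |2i-a-b|-(b-a)\,\}.
\]
The minimum is zero for $i\in\{a,b\}$ and negative for every other $i$. By Lemma~\ref{lem-cut}, any $n-2$ stored symbols of an ORDSS determine the data. So the scheme is a code with $q^{n-2}$ words and minimum distance at least three. The Hamming bound gives $1+n(q-1)\le q^2$, that is, $q\ge n-1$.
\end{IEEEproof}

\section{Construction of ORDSSes}\label{sec-cons}

In this section, we fix a network over a topology satisfying (a) and construct the matrix in (b). For a set $Q$ of slots, we abbreviate $Q\cup\{a\}$ to $Qa$, $Q\cup\{a,b\}$ to $Qab$, and so on.

\subsection{Orders and Neighbor Graphs}

Let $H$ be the graph of the network, with each slot added as a new vertex adjacent only to its host. Then $H$ has no $P$-rooted $K_4$ minor. Indeed, a branch set cannot be a single vertex of degree one, so it contains the host of each of its slots. Deleting the slots and undoing the subdivision would give a $T$-rooted $K_4$ minor of $G$.

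Every vertex $v$ of $H$ receives a linear order $\prec_v$ on $P$. At a network node $v$, sort the slots by $d(p,v)$, breaking ties by one fixed numbering of $P$. At a slot $p$, put $p$ first and order the other slots as at the host of $p$. We use only the following property of these orders.

\begin{lemma}\label{lem-path}
For every slot $p$ and vertex $v$, there is a path in $H$ from $p$ to $v$ along which the set of slots preceding $p$ starts empty and never loses an element.
\end{lemma}

\begin{IEEEproof}
Assume $v\ne p$. Go from $p$ to its host, and then along a cheapest path to $v$. If $v$ is a slot, go to the host of $v$ and take one more step. The claim is clear for steps from $p$ or to a slot. For a step from $w$ to $w'$ on the cheapest path, we have $d(p,w')=d(p,w)+c(w,w')$, while $d(a,w')\le d(a,w)+c(w,w')$ for every slot $a$. So $a\prec_w p$ implies $a\prec_{w'}p$.
\end{IEEEproof}

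Call a graph \emph{triangle-generated} if the edge set of every cycle is a sum of triangles modulo $2$. The following purely graph-theoretic lemma is proved in Section~\ref{sec-compl}.

\begin{lemma}\label{lem-compl}
Let $H$ be a connected graph and $P\subseteq V(H)$. If $H$ has no $P$-rooted $K_4$ minor, then edges can be added to $H$ to obtain a triangle-generated graph $H^*$ with no $P$-rooted $K_4$ minor.
\end{lemma}

Fix such a graph $H^*$. The added edges are only a device of the proof: they carry no data and do not change the orders.

For a nonempty set $Y\subseteq P$ and $p\in Y$, the \emph{cell} of $p$ is the set of vertices $v$ at which $p$ is the first element of $Y$ in $\prec_v$. The cells partition $V(H)$. By Lemma~\ref{lem-path}, the cell of $p$ is connected and contains $p$. The \emph{neighbor graph} $D(Y)$ has vertex set $Y$, and two slots are adjacent in it if an edge of $H^*$ joins their cells.

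\begin{lemma}\label{lem-D}
The neighbor graphs have the following properties.
\begin{enumerate}
\item[(i)] If $a,b\in Y'\subseteq Y$ and $ab$ is an edge of $D(Y)$, then $ab$ is an edge of $D(Y')$.
\item[(ii)] The vertices of $D(Y)$ can be listed so that each has at most two earlier neighbors, and these are adjacent when there are two.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (i) holds because the cells of $a$ and $b$ can only grow when $Y$ is replaced by $Y'$.

For (ii), note that $D(Y)$ has no $K_4$ minor, since one would lift to a $P$-rooted $K_4$ minor of $H^*$. Moreover, $D(Y)$ is triangle-generated. Indeed, each of its cycles is the image of a cycle of $H^*$ under contraction of the cells, and the image of a triangle is a triangle or zero modulo $2$.

Consider any nonempty graph with these two properties. We claim that it has a vertex $v$ whose neighbors form a clique of size at most two. We may assume that no vertex is isolated. A $K_4$-minor-free graph on at least two vertices has two vertices of degree at most two, since it is a spanning subgraph of a $2$-tree \cite[Sec.~7.3]{Diestel}. Applying this to an end block, we find a vertex $v$ of degree at most two that is not a cut vertex. If its degree is two, then $v$ lies on a cycle and hence on a triangle. This proves the claim.

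The vertex $v$ lies on at most one triangle, and this triangle is not needed to express a cycle avoiding $v$. So deleting $v$ preserves both properties. Put $v$ last in the list and continue by induction.
\end{IEEEproof}

Next we connect the orders at adjacent vertices. For each ordered pair $w,w'$ of adjacent vertices of $H$, transform $\prec_w$ into $\prec_{w'}$ as follows. For $i=1,\dots,N$ in turn, move the $i$th slot of $\prec_{w'}$ forward to position $i$ by exchanges of consecutive slots. Each \emph{exchange} has the form
\begin{equation}\label{eq-swap}
(Q,a,b,\dots)\ \longrightarrow\ (Q,b,a,\dots),
\end{equation}
where $Q$ denotes the common prefix. The slots not yet treated remain in the order $\prec_w$. Therefore
\begin{equation}\label{eq-first}
a \text{ is first in } P\setminus Q \text{ for } \prec_w,\qquad b \text{ is first in } P\setminus Q \text{ for } \prec_{w'}.
\end{equation}
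In particular, $ab$ is an edge of $D(P\setminus Q)$.

Let $\cQ$ be the smallest family of subsets of $P$ that contains all prefixes of all orders occurring in these transformations and obeys the rule
\begin{equation}\label{eq-closed}
Q,Qa,Qb\in\cQ \ \text{ and }\ ab\in E(D(P\setminus Q))\quad\Longrightarrow\quad Qab\in\cQ .
\end{equation}
It contains the empty set and all singletons. For $Q\in\cQ$ with $Q\neq P$, let $D_Q$ be the subgraph of $D(P\setminus Q)$ induced by the slots $a$ with $Qa\in\cQ$. It inherits property (ii) of Lemma~\ref{lem-D}.

\subsection{Gluing the Spaces of Unknown Data}

Call a homomorphism of free $\Z$-modules a \emph{hyperplane embedding} if it is injective and its cokernel is isomorphic to $\Z$. The next lemma is the core of the construction.

\begin{lemma}\label{lem-glue}
There are free $\Z$-modules $F_Q$ of rank $M-|Q|$, for $Q\in\cQ$ with $|Q|\le M$, and hyperplane embeddings
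\[
\iota_{Q,a}:F_{Qa}\to F_Q\qquad(|Q|\le M-1,\ a\in V(D_Q)),
\]
such that for $|Q|\le M-2$ and every edge $ab$ of $D_Q$,
\begin{align}
\iota_{Q,a}\circ\iota_{Qa,b}&=\iota_{Q,b}\circ\iota_{Qb,a},\label{eq-comm}\\
\iota_{Q,a}(F_{Qa})+\iota_{Q,b}(F_{Qb})&=F_Q.\label{eq-span}
\end{align}
\end{lemma}

\begin{IEEEproof}
We first record a consequence of \eqref{eq-comm} and \eqref{eq-span}, omitting the embeddings from the notation:
\begin{equation}\label{eq-basis}
F_{Qa}=F_{Qab}\oplus\Z e,\quad F_{Qb}=F_{Qab}\oplus\Z f\quad\Longrightarrow\quad F_Q=F_{Qab}\oplus\Z e\oplus\Z f.
\end{equation}
This holds because $m$ generators of a free module of rank $m$ form a basis.

Put $F_Q=\Z^m$, where $m=M-|Q|$. We define the maps into $F_Q$ by induction on $m$. For $m=0$ there is nothing to define, and for $m=1$ all maps are zero.

Let $m\ge2$. List the vertices of $D_Q$ as in Lemma~\ref{lem-D}(ii), and define the maps $\iota_{Q,c}$ in this order. When $c$ is treated, we must satisfy \eqref{eq-comm} and \eqref{eq-span} for the edges from $c$ to its earlier neighbors.

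\emph{Case 1: $c$ has no earlier neighbor.} Take any hyperplane embedding.

\emph{Case 2: $c$ has one earlier neighbor $a$.} Write $F_{Qc}=F_{Qac}\oplus\Z e$ and $F_Q=F_{Qa}\oplus\Z f$. Let $\iota_{Q,c}$ agree with $\iota_{Q,a}\circ\iota_{Qa,c}$ on $F_{Qac}$, and let it send $e$ to $f$. This map is injective, with cokernel $F_{Qa}/F_{Qac}\cong\Z$. Both conditions hold for the edge $ac$.

\emph{Case 3: $c$ has two earlier neighbors $a,b$.} They are adjacent, so both conditions already hold for $ab$.

If $m=2$, generators of $F_{Qa}$ and $F_{Qb}$ map to a basis $e,f$ of $F_Q$. Send a generator of $F_{Qc}$ to $e+f$. Then \eqref{eq-span} holds for $ac$ and $bc$, and \eqref{eq-comm} is an equality of zero maps.

Let $m\ge3$. By \eqref{eq-closed}, the sets $Qab,Qac,Qbc$ belong to $\cQ$. By Lemma~\ref{lem-D}(i), the pairs $bc$, $ac$, $ab$ are edges of $D_{Qa}$, $D_{Qb}$, $D_{Qc}$, respectively. Hence $Qabc\in\cQ$, and the induction hypothesis applies to these three edges. Put $U=F_{Qabc}$ and choose $e_a,e_b,e_c$ with
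\[
F_{Qbc}=U\oplus\Z e_a,\qquad F_{Qac}=U\oplus\Z e_b,\qquad F_{Qab}=U\oplus\Z e_c .
\]
Applying \eqref{eq-basis} to the three edges gives
\[
F_{Qa}=U\oplus\Z e_b\oplus\Z e_c,\qquad F_{Qb}=U\oplus\Z e_a\oplus\Z e_c,\qquad F_{Qc}=U\oplus\Z e_a\oplus\Z e_b .
\]
In these coordinates, the six embeddings of $F_{Qab},F_{Qac},F_{Qbc}$ are the evident inclusions. Applying \eqref{eq-basis} to the edge $ab$ of $D_Q$ gives
\[
F_Q=U\oplus\Z e_a\oplus\Z e_b\oplus\Z e_c,
\]
where $\iota_{Q,a}$ and $\iota_{Q,b}$ are also the evident inclusions. Define $\iota_{Q,c}$ to be the evident inclusion as well. It is a hyperplane embedding, and both conditions hold for $ac$ and $bc$.
\end{IEEEproof}

\subsection{The Generator Matrix}

\begin{IEEEproof}[Proof of (a)$\Rightarrow$(b) in Theorem~\ref{thm-main}]
We have $F_\emptyset=\Z^M$. For each slot $p$, choose a surjective linear form $g_p:\Z^M\to\Z$ whose kernel is the image of $\iota_{\emptyset,p}$. The coefficient vector of $g_p$ is column $p$ of $\Gamma$.

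Let $\pi=(p_1,\dots,p_N)$ be an order whose prefixes $Q_j=\{p_1,\dots,p_j\}$ all belong to $\cQ$. For $0\le j\le M$, let $\Phi_j$ be the image of the composite map
\[
F_{Q_j}\to F_{Q_{j-1}}\to\cdots\to F_\emptyset .
\]
Then $\Z^M=\Phi_0\supset\Phi_1\supset\dots\supset\Phi_M=0$, and each quotient $\Phi_{j-1}/\Phi_j$ is isomorphic to $\Z$.

Suppose that an exchange \eqref{eq-swap} at positions $i,i+1$ turns $\pi$ into $\pi'$, with chain $\Phi'_j$. If $i\ge M$, the chain is unchanged. If $i<M$, then $ab$ is an edge of $D_Q$ by \eqref{eq-first}, and Lemma~\ref{lem-glue} gives
\begin{equation}\label{eq-flag}
\Phi'_j=\Phi_j\quad(j\ne i),\qquad \Phi_i+\Phi'_i=\Phi_{i-1}.
\end{equation}

Let a slot $p$ have position $j$ in $\pi$. Say that $p$ is \emph{good} for $\pi$ if either $j>M$, or
\[
g_p(\Phi_{j-1})=\Z\quad\text{and}\quad g_p(\Phi_j)=0 .
\]
We claim that an exchange that does not move $p$ forward keeps $p$ good. This is clear if the new position of $p$ exceeds $M$, so assume that it does not. If $p$ does not move, then $i\notin\{j-1,j\}$, and $\Phi_{j-1}$ and $\Phi_j$ are unchanged. If $p$ moves from position $j$ to $j+1\le M$, then \eqref{eq-flag} gives
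\[
g_p(\Phi'_j)=g_p(\Phi_j+\Phi'_j)=g_p(\Phi_{j-1})=\Z,\qquad g_p(\Phi'_{j+1})\subseteq g_p(\Phi_j)=0 .
\]
This proves the claim.

By the choice of $g_p$, the slot $p$ is good for $\prec_p$. Given a vertex $v$, follow the path of Lemma~\ref{lem-path} from $p$ to $v$ and perform the exchanges of each step. By \eqref{eq-first}, moving $p$ forward during a step from $w$ to $w'$ would require a slot $a$ with $a\prec_w p$ and $p\prec_{w'}a$. Lemma~\ref{lem-path} excludes this. Hence every slot is good for every order $\prec_v$.

Finally, let $p_1,\dots,p_M$ be the first $M$ slots at a user $u$, and let $\Phi_j$ be the chain of $\prec_u$. Choose vectors $f_j$ with $\Phi_{j-1}=\Phi_j\oplus\Z f_j$. They form a basis of $\Z^M$. Since $p_i$ is good, we have $g_{p_i}(f_j)=0$ for $j>i$ and $g_{p_i}(f_i)=\pm1$. Thus the columns $p_1,\dots,p_M$ of $\Gamma$ have determinant $\pm1$.
\end{IEEEproof}

\subsection{Efficiency of the Construction}

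\begin{thm}\label{thm-eff}
The family $\cQ$ has at most $\sum_{i=0}^3\binom Ni$ members. Given $H^*$, a linear binary ORDSS can be computed in time polynomial in $N$ and the number of network nodes, counting additions and comparisons of costs as unit steps. For the topologies of Corollary~\ref{cor}, $H^*$ can also be found in polynomial time.
\end{thm}

\begin{IEEEproof}
Call $Q\subseteq P$ \emph{cohesive} if, for every nonempty $Y\subseteq P$, the set $Q\cap Y$ is empty or induces a connected subgraph of $D(Y)$. We show that all members of $\cQ$ are cohesive.

Let $Q$ be a prefix of $\prec_v$ and let $p\in Q\cap Y$. At each vertex of the path of Lemma~\ref{lem-path} from $p$ to $v$, the first element of $Y$ is either $p$ or a slot preceding $p$ at $v$. So it lies in $Q$. Thus $p$ is connected within $Q\cap Y$ to the first element of $Y$ at $v$, and $Q$ is cohesive.

A prefix of an order occurring between $\prec_w$ and $\prec_{w'}$ is the union of a prefix of $\prec_w$ and a prefix of $\prec_{w'}$. It is cohesive because the first elements of $Y$ at $w$ and $w'$ are equal or adjacent in $D(Y)$.

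Rule \eqref{eq-closed} also preserves cohesiveness. If $Q\cap Y\ne\emptyset$, then $Qab\cap Y$ is a union of two intersecting connected sets. If $Q\cap Y=\emptyset$, then $Qab\cap Y$ has at most one element or is an edge of $D(Y)$, by Lemma~\ref{lem-D}(i).

If $\cQ$ shattered a four-element set $Y$, all six pairs in $Y$ would be edges of $D(Y)$, contrary to Lemma~\ref{lem-D}(ii). The bound on $|\cQ|$ now follows from the Sauer--Shelah lemma \cite{Sauer}. Hence $\cQ$ can be generated from \eqref{eq-closed} in polynomial time. Lemma~\ref{lem-glue} and the construction of $\Gamma$ work verbatim with $\mathbb{F}_2$ in place of $\Z$. They need $O(N|\cQ|)$ linear-algebra operations on binary matrices of order at most $M$.

If $G$ is series-parallel, so is $H$, and any $2$-tree containing $H$ as a spanning subgraph serves as $H^*$. In the planar case, draw the slots in the distinguished face and join them to a new vertex. Complete the result to a plane triangulation and delete the new vertex. The proof below shows that this graph serves as $H^*$.
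\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem-compl}}\label{sec-compl}

We need the following two known results.

\begin{lemma}[{\cite[Lemma 7]{FW}}]\label{lem-FW}
Suppose that a cycle of a graph contains the vertices $a,b,c,d$ in this order, and that the graph has an $a$--$c$ path and a $b$--$d$ path that are disjoint. Then it has an $\{a,b,c,d\}$-rooted $K_4$ minor.
\end{lemma}

A \emph{separation} of a graph is a pair $(A,B)$ of vertex sets covering all vertices, with no edge between $A\setminus B$ and $B\setminus A$. It is \emph{proper} if both differences are nonempty. A \emph{cross} on a cycle $C$ is a pair of disjoint paths whose ends alternate on $C$ and which are otherwise disjoint from $C$.

\begin{lemma}[Two paths theorem, see {\cite[Theorem 1.3]{KTW}}]\label{lem-2p}
If a cycle $C$ of a graph has no cross, then a sequence of reductions turns the graph into one that can be drawn in the plane with $C$ bounding a face. Each reduction takes a separation $(A,B)$ with $V(C)\subseteq A$ and $|A\cap B|\le3$, deletes $B\setminus A$, and makes $A\cap B$ a clique.
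\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem-compl}]
Call the vertices of $P$ \emph{terminals}, and call a graph $H^*$ as in the statement a \emph{completion}. We begin with two observations about graphs $H_1,H_2$ whose common vertices form a clique in both.

(O1) If $H_1$ and $H_2$ are triangle-generated, so is their union. Indeed, a cycle contained in neither has a chord in the clique, and so it is a sum of two shorter cycles.

(O2) If all branch sets of a $K_4$ minor of the union meet $H_1$, then their intersections with $V(H_1)$ form a $K_4$ minor of $H_1$. Indeed, any connection through $H_2$ can be replaced by an edge of the clique. In particular, attaching nonterminal vertices along a clique creates no rooted $K_4$ minor.

We use induction on $|V(H)|$. If $|P|\le3$, the complete graph is a completion. So let $|P|\ge4$.

\emph{Case 1: there is a proper separation $(A,B)$ with $A\cap B=\{v\}$.} If one side, say $B\setminus A$, has no terminal, complete $H[A]$ by induction and make $B$ a clique. This works by (O1) and (O2).

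Otherwise, put $S=\{v\}$. Contracting $B$ onto $v$ shows that $H[A]$ has no $K_4$ minor rooted in $(P\cap A)\cup S$. The same holds with $A$ and $B$ interchanged. Complete both sides for these terminal sets and take the union, which is triangle-generated by (O1). In a rooted $K_4$ minor of the union, the branch sets avoiding $S$ are pairwise adjacent, so they all lie on one side. By (O2), that side would have a rooted $K_4$ minor for its own terminal set, a contradiction.

\emph{Case 2: $H$ is $2$-connected and has a proper separation $(A,B)$ with $A\cap B=\{s,t\}$, $|P\cap A|\ge2$ and $|P\cap B|\ge2$.} By Menger's theorem, $H[B]$ contains two disjoint paths from terminals to $s$ and $t$. Since $H[B]$ is connected, they extend to a partition of $B$ into two adjacent connected sets. Contracting these sets shows that $H[A]+st$ has no $K_4$ minor rooted in $(P\cap A)\cup\{s,t\}$. The same holds with $A$ and $B$ interchanged. We finish as in Case 1, with $S=\{s,t\}$.

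\emph{Case 3: $H$ is $2$-connected and has no separation as in Case 2.} We first show that some cycle contains all terminals.

Let $C$ be a cycle with as many terminals as possible, and suppose that it misses one. By $2$-connectivity, there is a path through this terminal that meets $C$ exactly in its two ends $x,y$. Both arcs of $C$ between $x$ and $y$ have a terminal in their interior, since otherwise we could replace an arc by the path and gain a terminal. Thus we have three internally disjoint $x$--$y$ paths $L_1,L_2,L_3$, with a terminal $r_i$ in the interior $L_i^\circ$ of each.

Suppose that the three interiors lie in different components of $H-\{x,y\}$. Choose a fourth terminal and two of these components that do not contain it. Separating those two components from the rest gives a separation as in Case 2, a contradiction. Hence, after renumbering, a path $R$ joins some $u_1\in L_1^\circ$ to some $u_2\in L_2^\circ$ and otherwise avoids all the $L_i$. Put $K=L_1\cup L_2\cup L_3\cup R$.

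We next find a vertex $w\in V(K)\setminus\{r_1,r_2,r_3\}$ with two properties:
\begin{itemize}
\item $w$ is a terminal, or is joined to a terminal by a path meeting $K$ only in $w$;
\item if $w\in R^\circ$, then $r_1\ne u_1$ or $r_2\ne u_2$.
\end{itemize}
If $C$ has at least three terminals, take one of them that is not an $r_i$. Otherwise no cycle of $H$ has three terminals. Then $r_1=u_1$ and $r_2=u_2$ cannot both hold, because $R$ and $L_3$ lie on a common cycle. Take a fourth terminal. If it lies in $K$, let it be $w$. If not, $2$-connectivity gives two paths from it to $K$ that share only their first vertex and meet $K$ only in their last vertices. If both ended in $\{r_1,r_2,r_3\}$, they would extend through $K$ to a cycle with three terminals. So one of their ends can serve as $w$.

To reach a contradiction, it suffices to find an $\{r_1,r_2,r_3,w\}$-rooted $K_4$ minor of $K$. If $w\in L_3$, cut $L_3$ into two subpaths between $w$ and $r_3$. These subpaths, together with $L_1^\circ\cup R^\circ$ and $L_2^\circ$, are the required branch sets.

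If $w\notin L_3$, we may assume by symmetry that $w\in L_1^\circ\cup R^\circ$ and that one of $r_1,w$ lies on $L_1$ strictly between $x$ and $u_1$. Let $z$ be the first of $r_1,w$ met along $L_1$ from $x$, and let $J$ be the subpath of $L_1$ from $x$ to $z$. The required branch sets are
\[
J,\qquad (L_1^\circ\cup R^\circ)\setminus J,\qquad L_2^\circ,\qquad L_3-x .
\]
This contradiction shows that $C$ contains all terminals.

Now add edges between terminals that are consecutive along $C$, to obtain a cycle $C'$ with vertex set $P$. The paths of a cross on $C'$ would use no edge of $C'$, so they would lie in $H$, contrary to Lemma~\ref{lem-FW}. By Lemma~\ref{lem-2p}, the graph $H\cup C'$ reduces to a plane graph with $C'$ bounding a face.

Put a new vertex in this face, join it to $P$, add edges to obtain a plane triangulation, and delete the new vertex. The resulting graph has no $P$-rooted $K_4$ minor, since the triangulation has no $K_5$ minor. All its faces except possibly one are triangles, so it is triangle-generated. Finally, undo the reductions in reverse order, each time attaching the complete graph on $B$ along the clique $A\cap B$. The restored vertices are not terminals. By (O1) and (O2), the result is a completion of $H$.
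\end{IEEEproof}

\section{Conclusion}\label{sec-conc}

We have shown that a topology admits binary ORDSSes for all link costs, capacities, data sizes and user positions exactly when it has no $K_4$ minor rooted at the storage nodes. The binary schemes of \cite{LGF} therefore have counterparts far beyond the ring. In terms of treewidth, two alphabet symbols always suffice at width two, while $N-1$ may be needed at width three.

We have considered reconstruction only, and we make no claim about the repair bandwidth of these schemes. We also leave open whether one fixed alphabet suffices for all planar networks. By Theorem~\ref{thm-main}, such an alphabet would need at least three symbols.

\end{document}
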